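\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\re}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\DeclareMathOperator{\trace}{tr}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{assumption}[equation]{General Assumption}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\newtheorem*{notation}{Notation}
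\setlist[enumerate]{label=(\alph*),itemsep=0.1em}
\allowdisplaybreaks

\begin{document}

\title{Optimal rates for importance sampling\\ with adapted neural network drifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Feedforward neural networks are known to approximate the deterministic drift that minimizes the variance of an importance sampling estimator in a Gaussian model. For most payoffs this minimum is positive. We allow the drift to be revised at finitely many dates. Under unchanged assumptions, shallow networks approximate the optimum for every set of dates and, as the dates are refined, the zero-variance measure. We then determine the speed of this convergence in Brownian models. For discretely monitored payoffs, we prove an explicit, dimension-free variance bound that requires no regularity. Any positive degree of fractional smoothness gives a variance of order $1/n$ with $n$ suitably placed dates per monitoring period. No choice of dates does better, unless the monitoring dates already give zero variance. The exact order for continuously averaged Asian basket calls is also $1/n$.

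\smallskip\noindent Keywords: feedforward neural networks, F\"ollmer drift, hypercontractivity, importance sampling, universal approximation

\smallskip\noindent Subjclass: 60G15, 60H07, 65C05, 68T07, 91G20, 91G60
\end{abstract}

\section{Introduction}

The price of an option is an expectation $\EE[F(X)]$, in which $F$ is a payoff functional and the asset price $X$ is driven by a martingale $M$ on $T=[0,u]$. When the payoff comes from a small set of scenarios, plain simulation spends most of its effort elsewhere. Importance sampling steers the paths towards these scenarios. One samples from the measure $\PP_U$ with density $Z^U_u=\mathcal E(U^\top\!\bullet M)_u$ and averages the weighted payoff $F(X)/Z^U_u$. The mean is unchanged, and the second moment becomes
\[
V(U)=\EE\bigl[F^2(X)/Z^U_u\bigr].
\]

Arandjelovi\'c, Rheinl\"ander and Shevchenko \cite{ARS} study this functional for deterministic $U$, when $M$ is continuous with deterministic covariation and $F(X)\in L^{2+\varepsilon}(\PP)$. Their main result (Theorem~4.13 in the arXiv version) says that $V$ is finite and continuous, that it has a minimizer, and that feedforward neural networks approach the minimum. They leave random integrands $U$ as an open problem.

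The restriction to deterministic drifts is costly. Such a drift gives zero variance only if the payoff is a multiple of the exponential of a Wiener integral. If the payoff is an even function of $M$, it gives no variance reduction at all. An adapted drift that is revised continuously can remove the variance, but it is singular for calls and digitals, and a simulation can revise its drift only finitely often. We therefore ask how small the variance can be made by a neural network that is shown the path at $n$ dates. The case $n=1$ is the problem of \cite{ARS}.

\subsection{Outline of the paper and main results}

For this outline, let the payoff be a nonnegative functional of $M$ with price $m$. Let $V_\Pi$ be the least second moment among drifts that are revised only on the grid $\Pi$, so that $V_\Pi-m^2$ is the least variance.

Section~\ref{sec:approx} keeps the model and the integrability assumption of \cite{ARS}. Theorem~\ref{thm:approx} shows that every grid has an essentially unique optimal drift, that shallow networks approach $V_\Pi$, and that $V_\Pi\to m^2$ as the mesh tends to zero. Thus networks approach the optimum over all sampling measures.

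Section~\ref{sec:discrete} contains the central result, Theorem~\ref{thm:rate}. It concerns payoffs that depend on a Brownian motion through finitely many monitoring dates. Such a payoff can be written as $g(\Xi)$ with a standard Gaussian vector $\Xi$. With an independent copy $\Xi'$, put
\[
N(s)=\EE\Bigl[\EE\bigl[g^2(\sqrt{1-s}\,\Xi+\sqrt s\,\Xi')\,\big|\,\Xi\bigr]^{1/2}\Bigr].
\]
With $n$ equal steps per monitoring period, every square-integrable $g$ satisfies
\[
V_\Pi\le N(1/n)^2 .
\]
If $N(s)\le m\exp(Ls^\theta)$ for some $\theta\in(0,1]$, then an explicit grid with $n$ steps per period gives
\[
V_\Pi\le m^2\exp\Bigl(\frac{16L}{\theta n}\Bigr).
\]
The payoff may be discontinuous, unbounded, and zero on most paths. The dimension and the number of monitoring dates enter only through $N$. The order $1/n$ and the linear dependence of the exponent on $L$ are optimal.

Section~\ref{sec:asian} treats the continuously averaged Asian basket call, on which the numerical study of \cite{ARS} is based, in the multivariate Black--Scholes model. Theorem~\ref{thm:asian} shows that the least variance with $n$ dates is of exact order $1/n$, with an upper bound that does not depend on the number of assets. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:tools} states the classical results that we use, and Appendix~\ref{app:proofs} contains the proofs.

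\subsection{Related literature}

Deterministic drifts for path-dependent options were obtained from large deviations in \cite{GHS,GR}. Parametrized drifts were optimized by stochastic approximation in \cite{LP}, and \cite{ARS} builds on these papers. The zero-variance drift is classical \cite{Follmer,Newton}, and so is dynamic programming for state-dependent changes of measure \cite{DW}. Adapted drifts are trained with neural networks in \cite{NR,Virrion}. The papers \cite{HR,TK} bound the variance in terms of the distance between a given drift and the optimal one. Representation~\eqref{eq:rep} below is of their type.

Neural approximation of general predictable processes is studied in \cite{AS,KLS}, with rates in $L^2$ in \cite{KLS}. Convergence of integrands in $L^p$ does not control $V$, which involves exponential moments. The idea of proving universal approximation in an Orlicz norm, which we use in one step of Theorem~\ref{thm:approx}, is due to Arandjelovi\'c and Schmock \cite{AS}.

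The ratio $V(U)/m^2-1$ is a $\chi^2$-divergence on path space, so our problem is related to the discretization of diffusion samplers. Tzen and Raginsky \cite{TR} obtain neural approximations in relative entropy for regular densities that are bounded below. Recent bounds in relative entropy and total variation need much less regularity \cite{AB,KN}, but these divergences give no upper bound on the variance. The R\'enyi bounds of \cite{Liu} assume sub-Gaussian targets and smooth scores. We are not aware of an earlier variance bound of the kind in Theorem~\ref{thm:rate}.

Grids that concentrate near the monitoring dates come from the theory of discrete hedging errors, where they restore the optimal rate for irregular payoffs \cite{GG,GeissGobet,GT}. That theory concerns an orthogonal projection in $L^2$, whereas our problem is nonlinear. The new observation is that optimizing the drift over one step is a Hopf--Lax infimal convolution. The hypercontractivity theorem of Bobkov, Gentil and Ledoux \cite{BGL} then shows that this optimization compensates for the noise of the preceding step. In Section~\ref{sec:asian} we use instead a telescoping estimate in the spirit of Zhang's $L^2$-regularity theorem \cite{Zhang}.

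\begin{notation}
We write $|\cdot|$ for the Euclidean norm of vectors and matrices, $\Phi$ for the standard normal distribution function, and $\EE[\xi;A]=\EE[\xi\one_A]$. The stochastic integral is $U^\top\!\bullet M$, and $\mathcal E(R)=\exp(R-[R]/2)$.
\end{notation}

\section{Universal approximation of the optimal sampling measure}\label{sec:approx}

In this section we introduce drifts that are revised on a grid and extend the main theorem of \cite{ARS} to them. Let $M$ be an $\re^d$-valued continuous local martingale on $T=[0,u]$ with $M_0=0$, and abbreviate the payoff $F(X)$ to $F$.

\begin{assumption}
The covariation $[M]$ is deterministic and $\trace[M]_u>0$. Moreover, $F\in L^2(\PP)$ and $\PP(F\ne0)>0$.
\end{assumption}

We recall some facts from \cite[Section~2]{ARS}. The process $M$ has independent Gaussian increments. We have $[M]_t=\int_0^t\pi\,\dd\mu$, where $\mu$ is the finite atomless measure induced by $\trace[M]$, and $\pi$ is positive semidefinite with trace one. The deterministic integrands form a separable Hilbert space $\Lambda^2$, in which bounded functions are dense, with norm
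\[
\|f\|^2=\int_Tf^\top\pi f\,\dd\mu\le\int_T|f|^2\,\dd\mu .
\]
Let $(\G_t)_{t\in T}$ be the filtration generated by $M$ and the null sets. Put
\[
G=\EE[F^2\,|\,\G_u]^{1/2},\qquad m=\EE[G],\qquad \dd\PP^*=(G/m)\,\dd\PP,
\]
and write $\EE^*$ for the expectation under $\PP^*$. If $F$ is a functional of $M$, then $G=|F|$.

\begin{definition}
A \emph{drift} is an $\re^d$-valued, $(\G_t)$-predictable process $U$ with $\|U\|<\infty$ almost surely. We set $Z^U=\mathcal E(U^\top\!\bullet M)$ and $V(U)=\EE[F^2/Z^U_u]=\EE[G^2/Z^U_u]$.

A \emph{grid} is a set $\Pi=\{0=t_0<\dots<t_n=u\}$. We write $|\Pi|=n$, $I_k=(t_{k-1},t_k]$, and $\underline t=t_{k-1}$ for $t\in I_k$. The set $\A_\Pi$ consists of the drifts whose restriction to $\Omega\times I_k$ is $\G_{t_{k-1}}\otimes\mathcal B(I_k)$-measurable for every $k$. We put $V_\Pi=\inf_{U\in\A_\Pi}V(U)$.
\end{definition}

Thus $U\in\A_\Pi$ selects at time $t_{k-1}$ an element $U_k=U\one_{I_k}$ of $\Lambda^2$. Given $\G_{t_{k-1}}$, the integral of $U_k$ has law $\mathcal N(0,\|U_k\|^2)$. Hence $Z^U$ is a martingale and defines a sampling measure $\PP_U$. Refining the grid cannot increase $V_\Pi$, and $\A_{\{0,u\}}=\Lambda^2$.

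\begin{remark}
The Cauchy--Schwarz inequality gives $V(U)\ge m^2$ for every drift. For $U\in\A_\Pi$ it also gives
\begin{equation}\label{eq:chi}
\EE\bigl[|Z_u^U-G/m|\bigr]^2\le\EE\Bigl[\frac{(Z^U_u-G/m)^2}{Z^U_u}\Bigr]=\frac{V(U)}{m^2}-1 .
\end{equation}
If $F$ is a functional of $M$, then no sampling measure has a second moment below $m^2$. If also $F\ge0$, then $V(U)-m^2$ is the variance of the weighted payoff.
\end{remark}

Fix a bounded, continuous and nonconstant activation function $\psi$. A shallow network is a finite sum of functions $x\mapsto c\,\psi(a^\top x+a_0)$ with $c\in\re^d$. Our results also hold for the ReLU, since $x^+-(x-1)^+$ is an admissible $\psi$.

\begin{definition}
A drift $U\in\A_\Pi$ is \emph{neural} if $U_t=f(t,\xi_t)$ for a shallow network $f$, where $\xi_t=(M_{s\wedge\underline t})_{s\in\mathcal O}$ for some finite set $\mathcal O\subset T$.
\end{definition}

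The following lemma gives the mode of convergence under which $V$ is continuous.

\begin{lemma}\label{lem:cont}
Assume that $F\in L^{2+\varepsilon}(\PP)$ for some $\varepsilon>0$. Then $V(U)<\infty$ whenever $\|U\|$ is bounded. If $U^j$ and $U$ are drifts such that $\|U^j-U\|\to0$ in probability and $\limsup_j\EE[\exp(c\|U^j\|^2)]<\infty$ for every $c>0$, then $V(U^j)\to V(U)$.
\end{lemma}

\begin{theorem}\label{thm:approx}
Assume that $F\in L^{2+\varepsilon}(\PP)$ for some $\varepsilon>0$. Then:
\begin{enumerate}
\item For every grid $\Pi$, the functional $V$ has a minimizer $U^*$ in $\A_\Pi$. Every minimizing sequence satisfies $\|U^j-U^*\|\to0$ in $\PP^*$-probability. In particular, $U^*$ is unique up to $\PP^*$-null sets.
\item For every grid $\Pi$, there are neural drifts $U^j\in\A_\Pi$ with $V(U^j)\to V_\Pi$.
\item If the mesh of $\Pi_j$ tends to zero, then $V_{\Pi_j}\to m^2$. Consequently, there are neural drifts $U^j\in\A_{\Pi_j}$ such that $V(U^j)\to m^2$ and $\PP_{U^j}\to\PP^*$ in total variation.
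\end{enumerate}
\end{theorem}

For $\Pi=\{0,u\}$, Lemma~\ref{lem:cont} and Parts (a) and (b) give back the theorem of \cite{ARS}. By Part (b), if $F\in L^{2+\varepsilon}(\PP)$, then each upper bound on $V_\Pi$ below is achieved by a shallow network up to an arbitrarily small error.

\begin{example}[Part (b) fails for $\varepsilon=0$]
Let $M=B$ be a real Brownian motion, $u=1$ and $f_0=\one_{[0,1/2]}$. Let $(e_k)$ be an orthonormal basis of $f_0^\perp$, and let $\eta=\sum_k2^{-k}C_ke_k$ with independent Cauchy variables $C_k$ on an auxiliary space. Let $\rho$ be the average of $Z^\eta_1$ over $\eta$, and put $F^2=e^{2B_{1/2}}\rho$. Then $V(0)=e$ and $V(f_0)=e^{1/2}$. If $f\in\Lambda^2\setminus\re f_0$, then $\langle f,\eta\rangle$ is a nondegenerate Cauchy variable, and $V(f)$ is a positive multiple of $\EE[e^{-\langle f,\eta\rangle}]=\infty$. The only continuous function in $\re f_0$ is zero. So no neural drift on the grid $\{0,1\}$ reduces the variance.
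\end{example}

\section{Variance bounds for discretely monitored payoffs}\label{sec:discrete}

We now quantify Theorem~\ref{thm:approx}(c). From here on, $u=1$ and $M=B$ is a $d$-dimensional standard Brownian motion. The results of this section transfer to $M_t=\Sigma B_{C_t}$, for an invertible matrix $\Sigma$ and a continuous, strictly increasing, deterministic clock $C$, by placing the grid on that clock.

Fix monitoring dates $0=u_0<\dots<u_r=1$. Let $\Xi\in\re^{rd}$ collect the normalized increments $(B_{u_l}-B_{u_{l-1}})/\sqrt{u_l-u_{l-1}}$. In this section we assume that $G=g(\Xi)$ for a Borel function $g\ge0$. This covers European options and discretely monitored Asian and barrier options in the Black--Scholes model. It also covers every square-integrable payoff computed from an Euler scheme with $r$ steps.

\begin{definition}
Let $\Xi'$ be an independent copy of $\Xi$. For $s\in[0,1]$, put
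\[
\Xi_s=\sqrt{1-s}\,\Xi+\sqrt s\,\Xi',\qquad N(s)=\EE\bigl[\EE[g^2(\Xi_s)\,|\,\Xi]^{1/2}\bigr].
\]
For integers $n\ge1$ and $b\ge0$, the grid $\Pi_{n,b}$ consists of the points
\[
u_l-s_j(u_l-u_{l-1}),\qquad s_j=\prod_{i=0}^b\frac{j+i}{n+i},\qquad 0\le j\le n,\quad 1\le l\le r .
\]
\end{definition}

We have $N(0)=m$ and $N(1)^2=V(0)$. The grid $\Pi_{n,b}$ has $n$ steps in each monitoring period. They are equal if $b=0$, and they shrink towards the end of the period if $b\ge1$.

Our upper bounds rest on one inequality, which holds for every grid $\Pi=\{t_0,\dots,t_n\}$ that contains the monitoring dates. Put $\Delta_k=t_k-t_{k-1}$ and $\gamma_k=\mathcal N(0,\Delta_k\mathrm{Id})$, and regard $G$ as a function of the increments $x_1,\dots,x_n$ of $B$ on $\Pi$. For $p\in[1,2]^n$, the \emph{mixed norm} $\|G\|_{(p)}$ is obtained by taking the $L^{p_n}(\gamma_n)$-norm in $x_n$, then the $L^{p_{n-1}}(\gamma_{n-1})$-norm in $x_{n-1}$, and so on down to $x_1$.

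\begin{proposition}\label{prop:mixed}
Let $p_k=2$ if $t_k$ is a monitoring date, and $p_k=2-\min\{1,\Delta_{k+1}/\Delta_k\}$ otherwise. Then
\[
V_\Pi\le\|G\|_{(p)}^2 .
\]
The bound also holds for the infimum over drifts in $\A_\Pi$ that are constant in time on each $I_k$.
\end{proposition}

Without importance sampling, all exponents would equal $2$. A zero-variance estimator corresponds to all exponents being $1$. The proposition says that a step gets the exponent $1$ if it is followed, within its monitoring period, by a step that is at least as long.

\begin{theorem}\label{thm:rate}
Let $G=g(\Xi)\in L^2(\PP)$. Then, for all $d$, $r$ and $n$:
\begin{enumerate}
\item $V_{\Pi_{n,0}}\le N(1/n)^2$.
\item Suppose that $N(s)\le m\exp(Ls^\theta)$ for all $s\in(0,1]$, where $L\ge0$ and $\theta\in(0,1]$. For $b=\lceil2/\theta\rceil-1$,
\[
V_{\Pi_{n,b}}\le m^2\exp\Bigl(\frac{16L}{\theta n}\Bigr).
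\]
\item Either $V_{\{u_0,\dots,u_r\}}=m^2$, or there is a constant $c>0$, depending on the payoff, such that $V_\Pi\ge m^2+c/|\Pi|$ for every grid $\Pi$.
\end{enumerate}
\end{theorem}

The next corollary gives a hypothesis that is easy to check. It also shows that rare events need few dates.

\begin{corollary}\label{cor:rare}
Suppose that, for some $\kappa\ge e$ and $\theta\in(0,1]$,
\begin{equation}\label{eq:smooth}
\|g(\Xi_s)-g(\Xi)\|_{L^2}\le\kappa\,m\,s^\theta,\qquad s\in(0,1].
\end{equation}
Then, for $b=\lceil2\theta^{-1}\log\kappa\rceil-1$ and every $n$,
\[
V_{\Pi_{n,b}}\le m^2\exp\Bigl(\frac{44\log^2\kappa}{\theta n}\Bigr).
\]
\end{corollary}

\begin{example}[Standard payoffs]
Consider a call, put or straddle on a convex combination of variables $\exp(a_i^\top\Xi+c_i)$. By the triangle inequality, \eqref{eq:smooth} holds with $\theta=1/2$ and $\kappa=\max\{e,C/m\}$, where $C$ depends only on $\max_i|a_i|$ and $\max_i c_i$. Multiplying such a payoff by the indicator of a polyhedron, as for a discrete knock-out, preserves \eqref{eq:smooth} with other constants, by H\"older's inequality. In all these cases the variance is $O(1/n)$.
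\end{example}

\begin{example}[A union of two rare events]
Let $d=r=1$ and $G=\one\{|B_1|>K\}$. On $\Lambda^2$ the functional $V$ is convex and even. So the best deterministic drift is zero, and its relative second moment is $1/m$. This is the difficulty reported for the straddle in \cite[Section~5]{ARS}. On the other hand, \eqref{eq:smooth} holds with $\theta=1/4$ and $\kappa=C/m$ for an absolute constant $C$. Hence $O(\delta^{-1}\log^2(e/m))$ dates give a relative variance of at most $\delta\in(0,1]$.
\end{example}

Unequal steps are needed for the order $1/n$, and the dependence on $L$ cannot be improved.

\begin{proposition}\label{prop:sharp}
Let $r=1$, $K\in\re$ and $G=\prod_{i=1}^d\one\{B^i_1>K\}$. There are $c,C>0$, depending only on $K$, such that:
\begin{enumerate}
\item If $d=1$ and $n\ge2$, then $m+cn^{-1/2}\le V_{\Pi_{n,0}}^{1/2}\le N(1/n)\le m+Cn^{-1/2}$.
\item For every $d$, the hypothesis of Theorem~\ref{thm:rate}(b) holds with $\theta=1/2$ and $L=Cd$, and $V_\Pi\ge m^2\exp(cd/|\Pi|)$ for every grid $\Pi$.
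\end{enumerate}
\end{proposition}

\begin{remark}[General payoffs]
Let $G'\in L^2(\PP)$ be any functional of $B$, for instance the payoff of an SDE whose Euler approximation is $G$. Take a drift $U\in\A_\Pi$ designed for $G$, and sample from the defensive mixture \cite{Hesterberg} with density $(1-\delta)Z^U_1+\delta$. By the Cauchy--Schwarz inequality,
\[
\frac{G'^2}{(1-\delta)Z_1^U+\delta}\le\frac{G^2}{(1-\delta)Z^U_1}+\frac{(G'-G)^2}{\delta}.
\]
For the best $\delta$, the second moment is therefore at most $(V(U)^{1/2}+\|G'-G\|_{L^2})^2$.
\end{remark}

\section{Variance bounds for Asian basket options}\label{sec:asian}

A continuously averaged payoff has no monitoring periods, so Proposition~\ref{prop:mixed} does not apply to it. For the Asian basket call, a different argument gives the optimal order, and equal steps suffice. Consider finitely many assets and the payoff
\[
S^i_t=\exp(\sigma_i^\top B_t+\mu_it),\qquad A_t=\int_0^t\sum_iw_iS^i_s\,\dd s,\qquad G=(A_1-K)^+ .
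\]
The weights $w_i>0$ absorb the initial prices and are normalized to sum to one. Let $\bar\sigma>0$ be a bound for all $|\sigma_i|$ and $|\mu_i|$.

\begin{theorem}\label{thm:asian}
Assume that some $\sigma_i$ is nonzero, and that $p_0=\PP(A_1\le K_0)>0$ for some $K_0\in(0,K)$. Then:
\begin{enumerate}
\item The equidistant grid $\Pi$ with $n$ steps satisfies $V_\Pi\le m^2+C/n$. The constant $C$ depends only on $\bar\sigma$, $K$, $K_0$ and on lower bounds for $m$ and $p_0$. It does not otherwise depend on $d$ or on the number of assets.
\item There is a constant $c>0$ such that $V_\Pi\ge m^2+c/|\Pi|$ for every grid $\Pi$.
\end{enumerate}
\end{theorem}

\begin{remark}
Suppose that the option is out of the money, meaning that $K>\EE[A_1]$. Then one may take $K_0=(K+\EE[A_1])/2$, and Markov's inequality gives $p_0\ge(K-\EE[A_1])/(K+\EE[A_1])$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

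Shallow networks that observe the path approximate the zero-variance measure, under the assumptions that \cite{ARS} use to approximate the best deterministic drift. In Brownian models, revising the drift only $n$ times leaves a variance of order $1/n$. This holds for discretely monitored payoffs of any positive fractional smoothness and for Asian basket calls, and the order is optimal.

\subsection{Outlook on further research}

Our rates count dates. We give no bound on the width of the networks or on the cost of training them. The lower bounds concern deterministic grids, and random dates might do better for some payoffs. The optimal order also remains open for continuously monitored barriers and for continuous-time stochastic volatility models, where Theorem~\ref{thm:approx} gives convergence without a rate.

\appendix

\section{Classical results}\label{app:tools}

We use the following facts.

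\begin{enumerate}[label=(A\arabic*)]
\item\label{A:hornik} \cite[Theorem~5]{Hornik}. Let $\psi$ be bounded, continuous and nonconstant. A finite signed Borel measure on $\re^k$ that integrates every function $x\mapsto\psi(a^\top x+a_0)$ to zero vanishes.
\item\label{A:PL} Pr\'ekopa--Leindler inequality \cite{Prekopa}. Let $\vartheta\in(0,1)$, and let $h,h_1,h_2\ge0$ be Borel functions on $\re^d$ with $h(\vartheta x+(1-\vartheta)z)\ge h_1(x)^\vartheta h_2(z)^{1-\vartheta}$ for all $x,z$. Then $\int h\ge(\int h_1)^\vartheta(\int h_2)^{1-\vartheta}$.
\item\label{A:borell} Log-concavity of Wiener measure \cite{Borell}. If $\Psi$ is convex and continuous on path space, then $x\mapsto\log\PP(\Psi(B)\le x)$ is concave.
\item\label{A:clark} Clark--Ocone formula \cite[Proposition~1.3.14]{Nualart}. If $G\in\mathbb D^{1,2}$, then $G=\EE[G]+\int_0^1\EE[D_tG\,|\,\G_t]^\top\dd B_t$.
\item\label{A:girsanov} Girsanov's theorem for $\PP^*\ll\PP$ \cite{Follmer,Lenglart}. Write $Y_t=\EE[G\,|\,\G_t]/m=1+(H^\top\!\bullet B)_t$, and let $v=\one_{\{Y>0\}}H/Y$ be the \emph{F\"ollmer drift}. Under $\PP^*$, the process $Y$ is strictly positive, $Y=\mathcal E(v^\top\!\bullet B)$, and $W=B-\int_0^\cdot v_t\,\dd t$ is a Brownian motion.
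\end{enumerate}

The next lemma is a case of the hypercontractivity theorem of \cite{BGL}. We recall its derivation from \ref{A:PL}, since we need it for unbounded functions.

\begin{lemma}[Bobkov--Gentil--Ledoux]\label{lem:BGL}
Let $\gamma=\mathcal N(0,\Delta\,\mathrm{Id})$ on $\re^d$ and $\tau\in(0,1]$. Let $f,\bar f\ge0$ be Borel functions with $f(x)\le\bar f(y)\exp(|x-y|^2/(2\tau\Delta))$ for all $x,y$. Then $\|f\|_{L^2(\gamma)}\le\|\bar f\|_{L^{2-\tau}(\gamma)}$.
\end{lemma}

\begin{proof}
By scaling, let $\Delta=1$. Let $\phi$ be the density of $\gamma$, $\vartheta=1-\tau/2$ and $y=\vartheta x+(1-\vartheta)z$. With $q=\vartheta(1-\vartheta)|x-z|^2/2$, we have $\phi(y)=\phi(x)^\vartheta\phi(z)^{1-\vartheta}e^{q}$, and the hypothesis gives $\bar f(y)^{2\vartheta}\ge f(x)^{2\vartheta}e^{-q}$. Apply \ref{A:PL} to $h=\bar f^{2\vartheta}\phi$, $h_1=f^2\phi$ and $h_2=\phi$.
\end{proof}

\section{Proofs}\label{app:proofs}

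\begin{proof}[Proof of Lemma~\ref{lem:cont}]
For $q\ge1$ we have $(Z^U_u)^{-q}=(Z^{-2qU}_u)^{1/2}\exp((2q^2+q)\|U\|^2/2)$. Since $\EE[Z_u^{-2qU}]\le1$, the Cauchy--Schwarz inequality gives
\[
\EE[(Z^U_u)^{-q}]\le\EE\bigl[\exp((2q^2+q)\|U\|^2)\bigr]^{1/2}.
\]
By Jensen's inequality, $G\in L^{2+\varepsilon}(\PP)$. H\"older's inequality now gives the first claim, and shows that $G^2/Z_u^{U^j}$ is bounded in $L^{1+\varepsilon/4}(\PP)$ for large $j$. These variables converge to $G^2/Z^U_u$ in probability, so their expectations converge.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(a)]
Note that $V_\Pi\le V(0)<\infty$. Let $U,U'\in\A_\Pi$, and put $Z=(Z_u^UZ_u^{U'})^{1/2}$ and $\delta=\|U-U'\|^2/8$. The parallelogram law gives $Z_u^{(U+U')/2}=Ze^\delta$. Since $\EE[Z]\le1$, the Cauchy--Schwarz inequality and the inequality between the geometric and arithmetic means yield
\begin{equation}\label{eq:midpoint}
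m^2\,\EE^*\bigl[(1-e^{-\delta})^{1/2}\bigr]^2\le\EE\Bigl[\frac{G^2}{Z}(1-e^{-\delta})\Bigr]\le\frac{V(U)+V(U')}2-V_\Pi .
\end{equation}
So a minimizing sequence $(U^j)$ is Cauchy in $\PP^*$-probability. Pass to a subsequence that converges $\PP^*$-almost surely in $\Lambda^2$. Let $E_k\in\G_{t_{k-1}}$ be the event that $U^j_k$ converges. Then $G=0$ almost surely outside $\bigcap_kE_k$. Hence replacing each $U^j_k$ by $\one_{E_k}U^j_k$ does not change $V(U^j)$. The modified sequence converges everywhere to some $U^*\in\A_\Pi$, so its densities converge in probability to $Z_u^{U^*}$. Fatou's lemma gives $V(U^*)\le V_\Pi$. The remaining claims follow from \eqref{eq:midpoint} with $U'=U^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(b)]
\emph{Step 1: truncation.} Let $U\in\A_\Pi$ satisfy $V(U)<\infty$, and suppose that $\|U_1\|,\dots,\|U_{k-1}\|$ are bounded. Put $E=\{\|U_k\|\le\rho\}\in\G_{t_{k-1}}$, and replace $U_l$ by $\one_EU_l$ for all $l\ge k$. The new drift has second moment
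\[
\EE[G^2/Z^U_u;E]+\EE[G^2/Z^U_{t_{k-1}};E^{\mathrm c}].
\]
The variable $G^2/Z^U_{t_{k-1}}$ is integrable by Lemma~\ref{lem:cont}, so this expression tends to $V(U)$ as $\rho\to\infty$. Applying the argument for $k=1,\dots,n$ in turn shows that $V_\Pi$ is the infimum over drifts with bounded $\|U\|$.

\emph{Step 2: finitely many observations.} For such a drift, $U_k$ is a bounded $\G_{t_{k-1}}$-measurable random element of a separable Hilbert space. It is therefore a limit in probability of uniformly bounded random elements with finitely many values. The values can be taken to be bounded functions supported in $I_k$, and the elements can be taken to be Borel functions of finitely many $M_s$ with $s\le t_{k-1}$. By Lemma~\ref{lem:cont}, it suffices to approximate drifts $U_t=f(t,\xi_t)$ with $f$ bounded and Borel, and with $\xi_t=(M_{s\wedge\underline t})_{s\in\mathcal O}$ for a finite set $\mathcal O$.

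\emph{Step 3: networks.} Let $\nu$ be the law of $(t,\xi_t)$ under $\mu\otimes\PP/\mu(T)$. On the bounded real Borel functions consider the Orlicz seminorm
\[
\|h\|_*=\inf\Bigl\{a>0:\int e^{h^2/a^2}\dd\nu\le2\Bigr\}.
\]
We have $\|h\|_*\le2\sup|h|$, and $\|\one_E\|_*\to0$ as $\nu(E)\to0$. Hence every $\|\cdot\|_*$-continuous linear functional is integration against a finite signed measure. By \ref{A:hornik} and the Hahn--Banach theorem, real-valued networks are dense for $\|\cdot\|_*$.

Applying this to each component of $f$, we find networks $f^j$ with $\|\,|f^j-f|\,\|_*\to0$. Let $U^j$ be the corresponding neural drifts. For every $c>0$ and all large $j$, Jensen's inequality gives
\[
\EE\bigl[\exp(c\|U^j-U\|^2)\bigr]\le\int\exp\bigl(c\,\mu(T)|f^j-f|^2\bigr)\dd\nu\le2 .
\]
Since $c$ is arbitrary and $\|U\|$ is bounded, both hypotheses of Lemma~\ref{lem:cont} hold. Thus $V(U^j)\to V(U)$.
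\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(c)]
Let $\delta\in(0,1)$ and $G_\delta=(G\vee\delta)\wedge\delta^{-1}$. Then $\EE[G_\delta]\le m+\delta$ and $\EE[G^2/G_\delta]\le m+\delta\EE[G^2]$. The variable $G_\delta$ is a limit in probability of continuous periodic functions of finitely many values of $M$, with range in $[\delta,1/\delta]$. By the Weierstrass theorem and dominated convergence, there is a real trigonometric polynomial $\hat G$ in finitely many values of $M$ such that $\delta/2\le\hat G\le2/\delta$ and
\[
\EE[\hat G]\,\EE[G^2/\hat G]\le(m+\delta)(m+\delta\EE[G^2])+\delta .
\]
Now $\hat G$ is a linear combination of variables $\mathcal E(\mathrm if^\top\!\bullet M)_u$ with deterministic step functions $f$. Hence $\hat Y_t=\EE[\hat G\,|\,\G_t]$ satisfies $\dd\hat Y=H^\top\dd M$, where $H$ is bounded, adapted, and continuous outside finitely many fixed times. The drift $\hat v=H/\hat Y$ is bounded, and $Z_u^{\hat v}=\hat G/\EE[\hat G]$. So $V(\hat v)$ is the left-hand side of the last display.

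Define $\hat U^j\in\A_{\Pi_j}$ by $\hat U^j_t=\hat v_{\underline t}$. These drifts are uniformly bounded, and $\|\hat U^j-\hat v\|\to0$ because $\mu$ has no atoms. Lemma~\ref{lem:cont} gives $\limsup_jV_{\Pi_j}\le V(\hat v)$. Letting $\delta\to0$ proves that $V_{\Pi_j}\to m^2$. The last claim follows from Part (b) and \eqref{eq:chi}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mixed}]
Adding a constant $\delta>0$ to $G$ does not decrease $V$, and it increases the mixed norm by at most $\delta$. We may therefore assume that $g\ge\delta$.

\emph{Step 1: backward recursion.} Put $J_n=\bar J_n=G^2$, as functions of $(x_1,\dots,x_n)$. For $k=n,\dots,1$ and $x\in(\re^d)^{k-1}$, define
\begin{align*}
\bar J_{k-1}(x)&=\int J_k(x,z)\,\gamma_k(\dd z),\\
J_{k-1}(x)&=\inf_{a\in\mathbb Q^d}\int J_k(x,z)\,e^{-a^\top z+|a|^2\Delta_k/2}\,\gamma_k(\dd z)
=\inf_{a\in\mathbb Q^d}e^{|a|^2\Delta_k}\int J_k(x,z-a\Delta_k)\,\gamma_k(\dd z).
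\end{align*}
These are Borel functions with $\delta^2\le J_k\le\bar J_k\le\infty$. By backward induction, they are integrable with respect to $\gamma_1\otimes\dots\otimes\gamma_k$.

Fix $\eta>0$ and an enumeration of $\mathbb Q^d$. Let $a_k(x)$ be the first vector that attains the infimum up to the factor $1+\eta$. Let $U$ equal $a_k$, evaluated at the first $k-1$ increments of $B$, on $I_k$. Evaluating also $J_k$ at the increments of $B$, we get
\[
\EE[J_k/Z^U_{t_k}]\le(1+\eta)\,\EE[J_{k-1}/Z^U_{t_{k-1}}].
\]
Hence $V(U)\le(1+\eta)^nJ_0\le(1+\eta)^n\bar J_0$. Since $\eta$ is arbitrary, it remains to show that $\bar J_0^{1/2}\le\|G\|_{(p)}$. This follows by iteration once we know that, for every $k$ and almost every $x\in(\re^d)^{k-1}$,
\begin{equation}\label{eq:step}
\bar J_{k-1}(x)^{1/2}=\bigl\|J_k(x,\cdot)^{1/2}\bigr\|_{L^2(\gamma_k)}\le\bigl\|\bar J_k(x,\cdot)^{1/2}\bigr\|_{L^{p_k}(\gamma_k)} .
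\end{equation}

\emph{Step 2: proof of \eqref{eq:step}.} If $t_k$ is a monitoring date, then $p_k=2$ and \eqref{eq:step} follows from $J_k\le\bar J_k$.

Otherwise $I_k$ and $I_{k+1}$ lie in the same monitoring period, so $J_n$ depends on $(x_k,x_{k+1})$ only through $x_k+x_{k+1}$. The same holds for $J_{k+1}$, which is obtained from $J_n$ by operations on $x_{k+2},\dots,x_n$. Consequently,
\begin{align}
\bar J_k(x,y)&=\int J_{k+1}(x,0,y+z)\,\gamma_{k+1}(\dd z),\label{eq:conv}\\
J_k(x,y)&=\inf_{a\in\mathbb Q^d}e^{|a|^2\Delta_{k+1}}\,\bar J_k(x,y-a\Delta_{k+1}).\label{eq:HL}
\end{align}
By \eqref{eq:conv}, the function $y\mapsto e^{|y|^2/(2\Delta_{k+1})}\bar J_k(x,y)$ is the Laplace transform of a positive measure, and hence convex. For almost every $x$ it is finite almost everywhere, by integrability. It is then finite everywhere and continuous. For such $x$, the infimum in \eqref{eq:HL} may be taken over $\re^d$, which gives
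\[
J_k(x,y)^{1/2}\le\bar J_k(x,y')^{1/2}\exp\Bigl(\frac{|y-y'|^2}{2\Delta_{k+1}}\Bigr),\qquad y,y'\in\re^d .
\]
Let $\tau=\min\{1,\Delta_{k+1}/\Delta_k\}$, so that $\tau\Delta_k\le\Delta_{k+1}$ and $p_k=2-\tau$. Lemma~\ref{lem:BGL} with $\Delta=\Delta_k$ yields \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(a) and (b)]
Consider the grid $\Pi_{n,b}$, and number the steps in each monitoring period backwards by $j=1,\dots,n$. Step $j$ takes up the fraction $s_j-s_{j-1}$ of its period. For $1\le i\le n$, let $p^{(i)}$ be the vector that assigns, in every period, the exponent $2$ to the steps $j\le i$ and the exponent $1$ to the others.

Minkowski's integral inequality states that $\|\,\|h\|_{L^1(\dd y)}\|_{L^2(\dd x)}\le\|\,\|h\|_{L^2(\dd x)}\|_{L^1(\dd y)}$. So $\|G\|_{(p^{(i)})}$ can only increase if we move all the $L^2$-norms inside all the $L^1$-norms, by exchanging adjacent norms. The increments with exponent $2$ carry the fraction $s_i$ of the variance of each coordinate of $\Xi$. Therefore
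\begin{equation}\label{eq:mink}
\|G\|_{(p^{(i)})}\le N(s_i).
\end{equation}
If $b=0$, then the vector $p$ of Proposition~\ref{prop:mixed} is $p^{(1)}$, and $s_1=1/n$. This proves (a).

In (b) we have $1\le b\le2/\theta\le b+1$. The length $s_j-s_{j-1}$ is proportional to $j(j+1)\cdots(j+b-1)$. Thus Proposition~\ref{prop:mixed} assigns to step $j$ the exponent $2-(j-1)/(j+b-1)$. Its reciprocal is $1-a_j/2$, where
\[
a_j=\frac{2b}{j+2b-1}.
\]
Put $\alpha_i=a_i-a_{i+1}$ for $i<n$, and $\alpha_n=a_n$. These numbers are positive and sum to $a_1=1$. Since $\sum_{i\ge j}\alpha_i=a_j$, we have $1/p=\sum_i\alpha_i/p^{(i)}$ in each coordinate. Write $G=\prod_iG^{\alpha_i}$, and apply H\"older's inequality in one variable after another. Together with Proposition~\ref{prop:mixed} and \eqref{eq:mink}, this gives
\[
V_{\Pi_{n,b}}^{1/2}\le\prod_{i=1}^n\|G\|_{(p^{(i)})}^{\alpha_i}\le m\exp\Bigl(L\sum_{i=1}^n\alpha_is_i^\theta\Bigr).
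\]
Each of the $b+1$ factors of $s_i$ is at most $(i+b)/(n+b)$, so $s_i^\theta\le(i+b)^2/(n+b)^2$. Moreover, $\alpha_n\le2b/n$, and for $i<n$,
\[
\alpha_i=\frac{2b}{(i+2b-1)(i+2b)}\le\frac{2b}{(i+b)^2}.
\]
Hence $\sum_i\alpha_is_i^\theta\le4b/n\le8/(\theta n)$, which proves (b).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rare}]
The triangle inequality for the conditional $L^2$-norm and Jensen's inequality give
\[
N(s)\le m+\|g(\Xi_s)-g(\Xi)\|_{L^2}\le m(1+\kappa s^\theta).
\]
For $a\in(0,1]$ and $x\ge0$ we have $a\log(1+x)\le\log(1+x^a)\le x^a$. With $a=1/\log\kappa$, it follows that $\log(N(s)/m)\le(e/a)s^{a\theta}$. Apply Theorem~\ref{thm:rate}(b) with $L=e/a$ and exponent $a\theta$, and note that $16e\le44$.
\end{proof}

For the remaining proofs we use $Y$, $v$ and $W$ from \ref{A:girsanov}. Given $U\in\A_\Pi$, put $R=(v-U)^\top\!\bullet W$. Under $\PP^*$ we have $Y/Z^U=\exp(R+[R]/2)$, and so
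\begin{equation}\label{eq:rep}
V(U)=m^2\,\EE^*\bigl[\exp(R_1+[R]_1/2)\bigr].
\end{equation}

\begin{lemma}\label{lem:lower}
Let $0\le a<a'\le1$ and $\Omega_0\in\G_a$. Suppose that, $\PP^*$-almost surely on $\Omega_0$,
\[
v_t=v_a+\int_a^t\Gamma_s\,\dd W_s+\int_a^t\beta_s\,\dd s,\qquad t\in[a,a'].
\]
Assume that $\Gamma$ and $\beta$ are square-integrable on $\Omega_0\times[a,a']$ with respect to $\PP^*\otimes\dd t$, and that $\Gamma$ does not vanish almost everywhere on this set. Then there is $c>0$ such that $V_\Pi\ge m^2\exp(c/|\Pi|)$ for every grid $\Pi$.
\end{lemma}

\begin{proof}
Let $U\in\A_\Pi$ and $\tau=\inf\{t:\int_0^t|v_s-U_s|^2\dd s\ge j\}\wedge1$. The conditional Cauchy--Schwarz inequality gives $Y_\tau^2\le Z^U_\tau\,\EE[Y_1^2/Z^U_1\,|\,\G_\tau]$. Together with Jensen's inequality and $\EE^*[R_\tau]=0$, this shows that
\[
V(U)/m^2\ge\EE^*[Y_\tau/Z^U_\tau]\ge\exp\bigl(\EE^*[[R]_\tau]/2\bigr).
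\]
Letting $j\to\infty$, we obtain
\begin{equation}\label{eq:KL}
\log\frac{V(U)}{m^2}\ge\frac12\int_0^1\EE^*[|v_t-U_t|^2]\,\dd t .
\end{equation}

Put $q(s)=\EE^*[|\Gamma_s|^2;\Omega_0]$ and $C_\beta=\int_a^{a'}\EE^*[|\beta_s|^2;\Omega_0]\,\dd s$. Choose $c_0>0$ and a set $E\subset[a,a']$ of Lebesgue measure $|E|>0$ on which $q\ge c_0$. Let $n\ge|\Pi|$. Refining $\Pi$ does not increase $V_\Pi$. So we may add the equidistant partition of $[a,a']$ into $n$ pieces, after which $[a,a']$ consists of at most $2n$ steps, each of length at most $1/n$.

Let $t$ lie in such a step $I_k$. The variable $v_{t_{k-1}}-U_t$ is $\G_{t_{k-1}}$-measurable. Using $|x+y|^2\ge|x|^2/2-|y|^2$ and the conditional It\^o isometry, we get
\[
\EE^*[|v_t-U_t|^2]\ge\frac12\int_{t_{k-1}}^tq(s)\,\dd s-\frac1n\int_{I_k}\EE^*[|\beta_s|^2;\Omega_0]\,\dd s .
\]
Moreover, $\int_{I_k}\int_{t_{k-1}}^tq(s)\,\dd s\,\dd t\ge c_0|E\cap I_k|^2/2$ and $\sum_k|E\cap I_k|^2\ge|E|^2/(2n)$. Hence \eqref{eq:KL} gives, for the original grid,
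\begin{equation}\label{eq:lower}
\log\frac{V_\Pi}{m^2}\ge\frac{c_0|E|^2}{16n}-\frac{C_\beta}{2n^2},\qquad n\ge|\Pi| .
\end{equation}
Take $n=\max\{|\Pi|,n_0\}$ with a sufficiently large fixed $n_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(c)]
Fix $l$, and let $a=u_{l-1}<a'<u_l$. For $t\in[a,a']$, the variable $Y_t$ is a Gaussian convolution evaluated at $B_t$, with the earlier monitored values as parameters. Differentiating the Gaussian kernel shows that the integrand in \ref{A:girsanov} is
\[
H_t=\EE\Bigl[Y_1\frac{B_{u_l}-B_t}{u_l-t}\,\Big|\,\G_t\Bigr]=\EE[Y_1\eta\,|\,\G_t],\qquad\text{where }\eta=\frac{B_{u_l}-B_{a'}}{u_l-a'} .
\]
The second equality holds because $\EE[\eta\,|\,\G_t\vee\sigma(\Xi)]=(B_{u_l}-B_t)/(u_l-t)$. Hence $v_t=\EE^*[\eta\,|\,\G_t]$. This is a square-integrable $\PP^*$-martingale on $[a,a']$, since $G\in L^2(\PP)$. As a quotient of two Brownian martingales, $v$ is also an It\^o process under $\PP^*$. It therefore has the form required in Lemma~\ref{lem:lower}, with $\Omega_0=\Omega$, $\beta=0$ and square-integrable $\Gamma$.

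If $\Gamma$ does not vanish for some $l$ and $a'$, the lemma gives the second alternative. Otherwise $v$ is $\PP^*$-almost surely constant on each $[u_{l-1},u_l)$. The drift $U_t=v_{\underline t}$ on the grid $\{u_0,\dots,u_r\}$ then has $R=0$, and $V(U)=m^2$ by \eqref{eq:rep}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) For $s\le1/2$, put $z_s=(B_{1-s}-K)/\sqrt s$. The density of $z_s$ is at most $C\sqrt s$ on $\re$, and at least $c\sqrt s$ on $[-1,1]$. We have $m=\EE[\Phi(z_s)]$ and $N(s)=\EE[\Phi(z_s)^{1/2}]$. Since $\Phi^{1/2}-\Phi$ is integrable over $\re$, it follows that $N(s)\le m+C\sqrt s$. This extends to all $s\le1$, because $N\le1$.

Let $\chi(z)$ be the least second moment over deterministic drifts for the payoff $\one\{B_1>-z\}$. The function $\chi$ is nondecreasing. The minimum is attained by Theorem~\ref{thm:approx}(a), and a strictly positive density is not a multiple of this payoff. Hence $\chi^{1/2}>\Phi$ everywhere, by \eqref{eq:chi}. Let $s=1/n$ and $U\in\A_{\Pi_{n,0}}$. Conditioning on $\G_{1-s}$, Brownian scaling and the Cauchy--Schwarz inequality give
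\[
V(U)\ge\EE[\chi(z_s)/Z^U_{1-s}]\ge\EE[\chi(z_s)^{1/2}]^2\ge(m+c\sqrt s)^2 .
\]
The middle inequality in (a) is Theorem~\ref{thm:rate}(a).

(b) Both $N(s)$ and $m$ are $d$-th powers of their values for $d=1$, so $N(s)\le m\exp(Cd\sqrt s)$. Under $\PP^*$, the coordinates of $v$ are independent copies of the F\"ollmer drift for $d=1$. That drift satisfies the hypothesis of Lemma~\ref{lem:lower} with $\Omega_0=\Omega$ and $\beta=0$, by the preceding proof and because $\chi^{1/2}>\Phi$. In dimension $d$, the function $q$ is multiplied by $d$. Now apply \eqref{eq:lower} with $C_\beta=0$ and $n=|\Pi|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asian}(a)]
Constants $C$ depend only on the quantities named in the theorem. Write $A=A_1$ and $S^*=\sup_t\sum_iw_iS^i_t$. By Minkowski's and Jensen's inequalities, each moment of $A$, $1/A$ and $S^*$ is bounded in terms of $\bar\sigma$.

The variable $A$ is a convex function of the path of $B$. By \ref{A:borell}, the function $x\mapsto\log\PP(A\le x)$ is concave on $[K_0,\infty)$, with values in $[\log p_0,0]$. Its slope is therefore at most $C$ beyond $K_1=(K_0+K)/2$. So $A$ has a density on $(K_1,\infty)$ that is bounded by $C$.

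Put $\ell=\sqrt n/(6\bar\sigma)$. If $\ell<2$, then $n\le C$ and the zero drift suffices. We assume that $\ell\ge2$.

\emph{Step 1: a positive majorant.} Put $\eta=K/(\ell-1)$ and $x_0=K+\eta=\ell\eta$. Define
\[
\varphi(x)=\begin{cases}\eta\,(x/x_0)^\ell,&0<x\le x_0,\\ x-K,&x\ge x_0,\end{cases}
\qquad\lambda(x)=\frac{x\varphi'(x)}{\varphi(x)} .
\]
The function $\varphi$ is positive, convex and continuously differentiable. It satisfies $(x-K)^+\le\varphi(x)\le x$, and $0\le\lambda\le\ell$. The density bound gives
\[
\EE[\varphi(A);A\le x_0]\le\eta(K_1/K)^\ell+C\eta x_0/(\ell+1)\le C\ell^{-2}.
\]
With $\tilde m=\EE[\varphi(A)]$, it follows that $m\le\tilde m\le m+C/n$. It also follows that
\begin{equation}\label{eq:lambda}
\EE[\lambda(A)^{3/2}\varphi(A)]\le C\ell^{-1/2}+\EE[A^{3/2}(A-K)^{-1/2};A>K]\le C .
\end{equation}

For the rest of this proof, $\PP^*$, $Y$, $v$ and $W$ refer to the payoff $\varphi(A)$. We choose the drift $U_t=v_{\underline t}$. Since $G\le\varphi(A)$, Equation~\eqref{eq:rep} and the Cauchy--Schwarz inequality give
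\begin{equation}\label{eq:CS}
V(U)\le\tilde m^2\,\EE^*\bigl[\mathcal E(2R)_1^{1/2}e^{3[R]_1/2}\bigr]\le\tilde m^2\,\EE^*\bigl[e^{3[R]_1}\bigr]^{1/2}.
\end{equation}
Since $Y_1\le A/m$, the moment bounds for $A$, $1/A$ and $S^*$ also hold under $\PP^*$.

\emph{Step 2: a telescoping estimate.} By \ref{A:clark} and the chain rule,
\[
v_t=\EE^*\Bigl[\int_t^1\zeta_s\,\dd s\,\Big|\,\G_t\Bigr],\qquad\zeta_s=\frac{\lambda(A)}{A}\sum_iw_i\sigma_iS^i_s .
\]
Put $\rho=\bar\sigma\ell=\sqrt n/6$. Then $\int_0^1|\zeta_s|\,\dd s\le\rho$, $|v|\le\rho$ and $v_1=0$. For $s\le t$, expanding the square gives
\[
\EE^*[|v_t-v_s|^2\,|\,\G_s]=\EE^*\Bigl[|v_t|^2-|v_s|^2+2v_s^\top\int_s^t\zeta_{s'}\,\dd s'\,\Big|\,\G_s\Bigr].
\]
For $t\in I_k$, apply this identity on $[t_{k-1},t]$ and on $[t,t_k]$, add the results, and drop the nonnegative term $|v_{t_k}-v_t|^2$. This yields
\[
\EE^*[|v_t-U_t|^2\,|\,\G_{t_{k-1}}]\le\EE^*\Bigl[|v_{t_k}|^2-|v_{t_{k-1}}|^2+2(|U_t|\vee|v_t|)\int_{I_k}|\zeta_s|\,\dd s\,\Big|\,\G_{t_{k-1}}\Bigr].
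\]
Integrate over $t\in I_k$ and sum over $k>j$. The steps are equal and $v_1=0$, so the squares telescope to a nonpositive term. Hence
\begin{equation}\label{eq:tele}
\EE^*\bigl[[R]_1-[R]_{t_j}\,\big|\,\G_{t_j}\bigr]\le2\,\EE^*\Bigl[\sum_{k>j}\int_{I_k}(|U_t|\vee|v_t|)\,\dd t\int_{I_k}|\zeta_s|\,\dd s\,\Big|\,\G_{t_j}\Bigr].
\end{equation}

\emph{Step 3: the exponential moment.} The right-hand side of \eqref{eq:tele} is at most $2\rho^2/n$, and $[R]$ grows by at most $4\rho^2/n$ within one step. Thus
\[
\EE^*\bigl[[R]_1-[R]_t\,\big|\,\G_t\bigr]\le6\rho^2/n=1/6,\qquad t\in[0,1].
\]
Put $\delta_n=\EE^*[[R]_1]$. As in Khasminskii's lemma, write $[R]_1^k$ as $k!$ times an integral over ordered times, and condition successively to remove the last $k-1$ of them. This gives $\EE^*[[R]_1^k]\le k!\,6^{1-k}\delta_n$. Summing the exponential series, we get $\EE^*[e^{3[R]_1}]\le1+6\delta_n$. By \eqref{eq:CS}, it remains to prove that $\delta_n\le C/n$.

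\emph{Step 4: the mean.} We have $|\zeta_s|\le\zeta^*:=\bar\sigma\lambda(A)S^*/A$ and $|U|\vee|v|\le|v|+|v-U|$. So \eqref{eq:tele} with $j=0$ gives
\[
\delta_n\le\frac2n\EE^*\bigl[\zeta^*(\|v\|+[R]_1^{1/2})\bigr]\le\frac2n\EE^*[\zeta^*\|v\|]+\frac2{n^2}\EE^*[(\zeta^*)^2]+\frac{\delta_n}2 .
\]
Here $\delta_n\le1/6$ and $\EE^*[(\zeta^*)^2]\le C\ell^2\le Cn$. Let $y=\EE^*[\|v\|^6]^{1/6}$, which is finite because $v$ is bounded. By \eqref{eq:lambda} and H\"older's inequality with exponents $3/2$, $6$ and $6$, we have $\EE^*[\zeta^*\|v\|]\le Cy$. Finally,
\[
\tfrac12\|v\|^2=\log Y_1-(v^\top\!\bullet W)_1\le A/m+|(v^\top\!\bullet W)_1| .
\]
Taking norms in $L^3(\PP^*)$ and using the Burkholder--Davis--Gundy inequality, we get $y^2\le C+Cy$. Hence $y\le C$, and $\delta_n\le C/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asian}(b)]
Now $\PP^*$, $Y$, $v$ and $W$ refer to $G$ again. The event $\Omega_0=\{A_{1/2}>K\}$ has positive probability under $\PP$, because some $\sigma_i$ is nonzero. Since $G>0$ on $\Omega_0$, the same is true under $\PP^*$. Put $h_i(t)=\int_0^{1-t}\EE[S^i_s]\,\dd s$ and $P^i_t=w_ih_i(t)S^i_t$. On $\Omega_0$ and for $t\in[1/2,3/4]$,
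\[
mY_t=A_t-K+\sum_iP^i_t,\qquad\dd P^i_t=P^i_t\bigl(\sigma_i^\top\dd B_t-h_i(t)^{-1}\dd t\bigr).
\]
The ratios $q_i=P^i/(mY)$ are positive and satisfy $\sum_iq_i<1$. We have $v=\sum_iq_i\sigma_i$, and It\^o's formula gives $\dd q_i=q_i((\sigma_i-v)^\top\dd W-h_i^{-1}\dd t)$. So $v$ has the form required in Lemma~\ref{lem:lower}, with the bounded coefficients
\[
\Gamma=\sum_iq_i\sigma_i(\sigma_i-v)^\top,\qquad\beta=-\sum_iq_ih_i^{-1}\sigma_i .
\]
By the Cauchy--Schwarz inequality,
\[
\trace\Gamma=\sum_iq_i|\sigma_i|^2-|v|^2\ge\Bigl(1-\sum_iq_i\Bigr)\sum_iq_i|\sigma_i|^2>0 .
\]
Lemma~\ref{lem:lower} now gives the claim.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AB} A.~Aghapour and E.~Bayraktar, \emph{Why diffusion sampling can ignore ambient dimension: rate-distortion bounds in KL and TV}, arXiv:2605.07969 (2026).

\bibitem{ARS} A.~Arandjelovi\'c, T.~Rheinl\"ander and P.~V.~Shevchenko, \emph{Importance sampling for option pricing with feedforward neural networks}, Finance Stoch. \textbf{29} (2025); arXiv:2112.14247.

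\bibitem{AS} A.~Arandjelovi\'c and U.~Schmock, \emph{Algorithmic trading and stochastic integration}, arXiv:2609.31578 (2026).

\bibitem{BGL} S.~G.~Bobkov, I.~Gentil and M.~Ledoux, \emph{Hypercontractivity of Hamilton--Jacobi equations}, J. Math. Pures Appl. \textbf{80} (2001), 669--696.

\bibitem{Borell} C.~Borell, \emph{Convex measures on locally convex spaces}, Ark. Mat. \textbf{12} (1974), 239--252.

\bibitem{DW} P.~Dupuis and H.~Wang, \emph{Importance sampling, large deviations, and differential games}, Stoch. Stoch. Rep. \textbf{76} (2004), 481--508.

\bibitem{Follmer} H.~F\"ollmer, \emph{Time reversal on Wiener space}, Lecture Notes in Math. \textbf{1158}, Springer, 1986, 119--129.

\bibitem{GG} C.~Geiss and S.~Geiss, \emph{On approximation of a class of stochastic integrals and interpolation}, Stoch. Stoch. Rep. \textbf{76} (2004), 339--362.

\bibitem{GeissGobet} S.~Geiss and E.~Gobet, \emph{Fractional smoothness and applications in finance}, arXiv:1004.3577 (2010).

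\bibitem{GHS} P.~Glasserman, P.~Heidelberger and P.~Shahabuddin, \emph{Asymptotically optimal importance sampling and stratification for pricing path-dependent options}, Math. Finance \textbf{9} (1999), 117--152.

\bibitem{GT} E.~Gobet and E.~Temam, \emph{Discrete time hedging errors for options with irregular payoffs}, Finance Stoch. \textbf{5} (2001), 357--367.

\bibitem{GR} P.~Guasoni and S.~Robertson, \emph{Optimal importance sampling with explicit formulas in continuous time}, Finance Stoch. \textbf{12} (2008), 1--19.

\bibitem{HR} C.~Hartmann and L.~Richter, \emph{Nonasymptotic bounds for suboptimal importance sampling}, SIAM/ASA J. Uncertain. Quantif. \textbf{12} (2024).

\bibitem{Hesterberg} T.~Hesterberg, \emph{Weighted average importance sampling and defensive mixture distributions}, Technometrics \textbf{37} (1995), 185--194.

\bibitem{Hornik} K.~Hornik, \emph{Approximation capabilities of multilayer feedforward networks}, Neural Networks \textbf{4} (1991), 251--257.

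\bibitem{KN} T.~Kaneko and Y.~Nakano, \emph{Total variation bounds for Schr\"odinger--F\"ollmer sampling of boundary-vanishing densities}, arXiv:2611.02542 (2026).

\bibitem{KLS} A.~Kratsios, G.~Livieri and P.~Schmocker, \emph{NeuralChaos: optimal adapted approximation of square integrable predictable processes}, arXiv:2607.14361 (2026).

\bibitem{LP} V.~Lemaire and G.~Pag\`es, \emph{Unconstrained recursive importance sampling}, Ann. Appl. Probab. \textbf{20} (2010), 1029--1067.

\bibitem{Lenglart} E.~Lenglart, \emph{Transformation des martingales locales par changement absolument continu de probabilit\'es}, Z. Wahrsch. Verw. Gebiete \textbf{39} (1977), 65--70.

\bibitem{Liu} W.~Liu, S.~Mazuelas, G.~Yu, R.~Liao, L.~Wang and Y.~Shen, \emph{Convergence of denoising diffusion probabilistic models: a R\'enyi divergence perspective}, arXiv:2610.24984 (2026).

\bibitem{Newton} N.~J.~Newton, \emph{Variance reduction for simulated diffusions}, SIAM J. Appl. Math. \textbf{54} (1994), 1780--1805.

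\bibitem{Nualart} D.~Nualart, \emph{The Malliavin calculus and related topics}, 2nd ed., Springer, 2006.

\bibitem{NR} N.~N\"usken and L.~Richter, \emph{Solving high-dimensional Hamilton--Jacobi--Bellman PDEs using neural networks: perspectives from the theory of controlled diffusions and measures on path space}, arXiv:2005.05409 (2020).

\bibitem{Prekopa} A.~Pr\'ekopa, \emph{On logarithmic concave measures and functions}, Acta Sci. Math. (Szeged) \textbf{34} (1973), 335--343.

\bibitem{TK} S.~Thijssen and H.~J.~Kappen, \emph{Path integral control and state dependent feedback}, arXiv:1406.4026 (2014).

\bibitem{TR} B.~Tzen and M.~Raginsky, \emph{Theoretical guarantees for sampling and inference in generative models with latent diffusions}, Proc. Conference on Learning Theory, 2019.

\bibitem{Virrion} B.~Virrion, \emph{Deep importance sampling}, arXiv:2007.02692 (2020).

\bibitem{Zhang} J.~Zhang, \emph{A numerical scheme for BSDEs}, Ann. Appl. Probab. \textbf{14} (2004), 459--488.

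\end{thebibliography}

\end{document}
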